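# Episode Length Limits the Learning Curves of Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal difference (TD) learning is often run on episodes that begin in a fixed state and are cut off after $T$ steps. Bordelon, Masset, Kuo and Pehlevan computed learning curves for this algorithm and found a plateau in the value error that annealing can lower. We determine how far it can be lowered, in the worst case over bounded linear features that represent the value function with bounded weights. A second plateau can survive annealing, momentum, averaging and arbitrarily large batches, and we give an exact variational formula for it. We evaluate it in their environment, a random walk from the center of a square grid, as $T\to\infty$ at a fixed discount factor. It vanishes above a sharp critical episode length, proportional to the width of the grid, and has an explicit exponent below that length. When the walls are out of reach, we also find the exponent of the best worst-case learning curve of any learner. Averaged TD attains this exponent down to its plateau. Finally, we identify the worst Markov chain with a given holding probability, where the episode length that TD needs is quadratic in the horizon.

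## 1 Introduction

Reinforcement learning agents commonly estimate values by TD learning, which moves each prediction toward a reward plus the next prediction. In simulation, experience is usually collected by resetting the agent and running it until a time limit. At the last transition the learner bootstraps from its own estimate [2].

Bordelon et al. [1] developed a mean field theory of this procedure with linear features. Their theory predicts a plateau of order $\eta\gamma^2/B$, where $\eta$ is the learning rate, $\gamma$ the discount factor and $B$ the batch size. They study annealing as a way past this plateau, and they state that the infinite batch dynamics converge to the TD fixed point [1, Remark 4].

Such convergence is classical for stationary trajectories [3]. Episodes of fixed length from a fixed start are generally not stationary, even though they follow the policy being evaluated. We determine what this costs, in the worst case over bounded features that represent the value function with bounded weights.

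- For every finite Markov chain, we give an exact formula for the error that remains after optimal tuning with unlimited data (§3).
- In the grid world of [1], with side $2L+1$ and $T\to\infty$, we locate the episode length at which this error drops to zero. For $\gamma$ near one it is about $L/\sqrt{2(1-\gamma)}$. Below it, TD can diverge (§4).
- For grids with $L\ge T$, we compute the optimal learning curve to exponential order in $T$, both for TD methods and for arbitrary learners. Beyond an explicit number $n$ of episodes, no learner keeps the rate $1/n$ (§5).
- We find the largest plateau among all chains with a given holding probability (§6).

## 2 Problem Setup and Related Works

### 2.1 Problem Setup

Fix $\gamma\in(0,1)$, a transition kernel $P$ on a finite state space, and an initial distribution. Episodes $(s_0,\dots,s_T)$ are sampled independently. Define
$$
d(s)=\frac1T\sum_{t<T}\Pr(s_t=s),\qquad \|f\|^2=\sum_s d(s)f(s)^2 .
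$$

A *task* consists of features $\psi(s)\in\mathbb R^N$, in any dimension, and weights $w_\star$, with Euclidean norms $|\psi(s)|\le1$ and $|w_\star|\le1$. Its value function is $V=w_\star\cdot\psi$ and its reward is $R=V-\gamma PV$. The reward need not lie in the span of the features unless we say so. The loss of an estimate $\hat V$ is $\mathcal L=\mathbb E\|\hat V-V\|^2$.

At step $m$, a fresh batch of $B_m$ episodes gives the semi-gradient
$$
g_m=\frac1{TB_m}\sum_{\mu=1}^{B_m}\sum_{t<T}\big[R(s^\mu_t)+\gamma w_m\cdot\psi(s^\mu_{t+1})-w_m\cdot\psi(s^\mu_t)\big]\psi(s^\mu_t).
$$
The algorithm of [1] is $w_{m+1}=w_m+\eta_mg_m$, which we start from $w_0=0$. More generally, a *semi-gradient method* sets
$$
w_k=\sum_{m<k}c_{km}\,g_m \tag{1}
$$
and outputs its last iterate. The batch sizes and the number of steps are fixed in advance. Each coefficient $c_{km}$ is bounded and is chosen before batch $m$ is drawn. This includes learning rates adapted to earlier batches, as well as prescribed momentum, weight decay and iterate averaging.

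Following [1], let $\bar\Sigma=\sum_sd(s)\psi(s)\psi(s)^\top$ and $A=\sum_sd(s)\psi(s)(\psi-\gamma P\psi)(s)^\top$. Given the error $e=w_m-w_\star$, the mean of $g_m$ is $-Ae$. Moreover,
$$
e^\top Ae=\mathcal E(e\cdot\psi),\qquad \mathcal E(f):=\sum_sd(s)f(s)\,(f-\gamma Pf)(s). \tag{2}
$$

**Question:** ***How small can the loss be made with episodes of length $T$, by tuning TD or by replacing it?***

### 2.2 Related Works

For stationary sampling, Tsitsiklis and Van Roy [3] showed that $\mathcal E(f)\ge(1-\gamma)\|f\|^2$. Finite time analyses along one long trajectory combine this inequality with mixing assumptions [4]. In the grid world, we show that an inequality of this type holds long before the walk mixes, and we find where it starts to hold.

It is well known that other sampling distributions can make TD diverge or give poor fixed points [3, 5, 6]. Amortila, Jiang and Xie [7] gave a one-feature instance with a singular TD equation, and Perdomo et al. [8] characterized when linear estimators succeed offline. The lower bound in Proposition 3.1 uses the same singularity. Here the sampling distribution is dictated by the policy and the time limit, and we compute the largest error that it permits.

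Mou and Qian [9] prove a lower bound for arbitrary estimators that involves the probability of leaving a well-visited set of states. Our bound for arbitrary learners has a similar origin, and we obtain its exact exponent for diffusion. Our finite sample upper bound uses iterate averaging [10]. Related rates for averaged iterates appear in [11] for regression and in [12] for TD with independent samples. To our knowledge, the threshold and exponents below are new.

## 3 Theoretical Results for Episodic TD Learning

Define
$$
\mathcal F=\max\big\{\|f\|^2:\ \|f\|_\infty\le1,\ \mathcal E(f)\le0\big\}. \tag{3}
$$
This number depends on the chain, on $T$ and on $\gamma$, but not on the features.

**Proposition 3.1.** *For every finite chain,*
$$
\sup_{\text{tasks}}\ \inf_{\text{semi-gradient methods}}\mathcal L=\mathcal F,
$$
*where the method may be tuned to the task and may use any number of episodes. If $\mathcal F<\min_sd(s)$, then $\mathcal E$ is positive definite and $\mathcal F=0$.*

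*Proof.* Let $f$ attain (3). Replacing $f$ by $|f|$ does not increase $\mathcal E$, so assume $f\ge0$. Along the segment from $f$ to the constant function $1$, the norm does not decrease, and $\mathcal E(1)=1-\gamma>0$. Some point $\psi$ of this segment therefore has $\mathcal E(\psi)=0$ and $\|\psi\|^2\ge\mathcal F$.

Use $\psi$ as the only feature, with $w_\star=1$. Then $A=0$, so each $g_m$ has mean zero given the earlier batches. By (1), $\mathbb Ew_k=0$. Jensen's inequality gives $\mathcal L\ge\mathcal F$.

For the reverse inequality, take any task. Consider the flow $\dot e_\tau=-Ae_\tau$ with $e_0=-w_\star$, and put $f_\tau=e_\tau\cdot\psi$. By (2),
$$
\tfrac{d}{d\tau}|e_\tau|^2=-2\mathcal E(f_\tau).
$$
Up to the first time that $\mathcal E(f_\tau)\le0$, we have $\|f_\tau\|_\infty\le|e_\tau|\le1$. If this time is finite, $f_\tau$ is then feasible in (3). Otherwise $\int_0^\infty\mathcal E(f_\tau)\,d\tau\le1/2$, so some limit point of $f_\tau$ is feasible. In both cases $\inf_\tau\|f_\tau\|^2\le\mathcal F$. TD with a small constant learning rate and large batches approximates the flow in mean square on any bounded time interval, which proves the equality.

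Finally, a nonzero $f$ with $\mathcal E(f)\le0$, scaled so that $\|f\|_\infty=1$, would give $\mathcal F\ge\min_sd(s)$. ∎

*Remark 1.* Stationary chains have $\mathcal F=0$. The plateau (3) is distinct from the noise plateau of [1], and it depends on neither $\eta$ nor $B$.

*Remark 2.* Reward shaping by a potential $w_\phi\psi$ leaves the mean semi-gradient zero in our example. The reported weight $w_k-w_\phi$ then has mean $-w_\phi$. Any potential shared by the two tasks $w_\star=\pm1$ therefore leaves loss at least $\mathcal F$ on one of them. This is an instance of the equivalence between shaping and initialization [13].

## 4 A Critical Episode Length in the Grid World

The agent starts at the center of $\{-L,\dots,L\}^2$ and attempts each of the four moves with equal probability. We take a move into a wall to leave it in place. The grid world of [1] has $L=8$ and $T=50$.

Let
$$
I(v)=\tfrac{1+v}2\log(1+v)+\tfrac{1-v}2\log(1-v),\qquad |v|\le1 .
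$$
Let $M_\gamma$ be the unique root greater than one of $\gamma^2(1+M)^3=8M$, and set
$$
v_\gamma=\sqrt{1-M_\gamma^{-2}},\qquad J_\gamma=I(v_\gamma).
$$

**Proposition 4.1.** *Fix $\gamma\in(0,1)$ and $\epsilon>0$. Let $T\to\infty$, with $L$ depending on $T$.*

*(a) Suppose $2L\le(v_\gamma-\epsilon)T$. There are constants $c,C>0$, depending only on $\gamma$ and $\epsilon$, such that $\mathcal E(f)\ge c\|f\|^2$ for all $f$ once $T$ is large. Then $\mathcal F=0$, and averaged TD with $n$ episodes has $\mathcal L\le CT^2/n$ for every task and every $n$.*

*(b) Suppose $2L\ge(v_\gamma+\epsilon)T$. Then $\mathcal F=e^{-(J_\gamma+o(1))T}$.*

*(c) In case (b), fix $a>J_\gamma$. For large $T$ there is a two-feature task, with both $R$ and $V$ in the span of the features, on which TD has $\mathcal L\ge e^{-aT}$ at every step. This holds for all batch sizes and all prescribed learning rates $\eta_m\ge0$. If $\sum_m\eta_m=\infty$, the loss diverges.*

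*Proof.* The full argument is in Appendices A and B. Near a site at distance of order $T$ from the start, $d$ decays exponentially in space, with a factor that depends on the parity of the site. This local profile makes $\mathcal E$ indefinite when its decay is steep enough. Among sites of equal probability, to exponential order, those on the diagonals lose positivity first. They do so at graph distance $v_\gamma T$ from the start, while the corners are at distance $2L$. ∎

*Remark 3.* The critical episode length is $2L/v_\gamma$. It exceeds the length $2L$ needed to reach every state, and it is far below the mixing time, which has order $L^2$. Numerically, $v_{0.9}\approx0.70$ and $v_{0.99}\approx0.27$. As $\gamma\to1$,
$$
v_\gamma\sim\sqrt{8(1-\gamma)},\qquad J_\gamma\sim4(1-\gamma).
$$

Divergence also occurs for randomly placed place cells, at slightly shorter episode lengths. Put
$$
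\kappa=\operatorname{arccosh}(1/\gamma),\qquad u_\gamma=\tanh2\kappa=\frac{2\sqrt{1-\gamma^2}}{2-\gamma^2}.
$$
Then $u_\gamma>v_\gamma$, and $u_\gamma/v_\gamma\to1$ as $\gamma\to1$.

**Proposition 4.2.** *Fix $\gamma\in(0,1)$, $\epsilon>0$ and $p\in(0,1)$, and suppose $2L\ge(u_\gamma+\epsilon)T$. Let each site independently be the center of a place cell with probability $p$. Give the cells a common Gaussian profile of sufficiently large fixed bandwidth, truncated at a sufficiently large fixed radius. With probability tending to one as $T\to\infty$, the matrix $A$ has a negative eigenvalue.*

The proof is in Appendix A.3.

## 5 Optimal Learning Curves

We next allow arbitrary learners. A learner knows the chain and the features. It observes the states of $n$ episodes, and their rewards at times $t<T$. Let $\mathcal R_n^{\rm all}$ be the infimum over learners of the worst-case loss over tasks. Let $\mathcal R_n^{\rm TD}$ be the same quantity for learners of the form (1).

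For $r>0$, let $z(r)\in(0,1]$ solve $I(z)=\min(r,\log2)$. Define
$$
\Gamma(r)=\max_{0\le\theta\le2\kappa}\big[\theta z(r)-\log\cosh\theta\big]
=\begin{cases}r,& r\le I(u_\gamma),\\[2pt] 2\kappa z(r)-\log\cosh2\kappa,& r>I(u_\gamma).\end{cases}
$$

**Proposition 5.1.** *Fix $\gamma\in(0,1)$ and $r>0$. In the grid world with $L\ge T$, let $n=\lceil e^{rT}\rceil$. Then*
$$
\lim_{T\to\infty}-\frac1T\log\mathcal R_n^{\rm TD}=\min(r,J_\gamma),
\qquad
\lim_{T\to\infty}-\frac1T\log\mathcal R_n^{\rm all}=\Gamma(r).
$$

*Proof.* The full argument is in Appendix C. For the lower bound, we hide rewards just beyond the region that $n$ episodes explore. When $r>I(u_\gamma)$, most of the resulting loss falls on states well inside that region. For the upper bound, we solve the Bellman equations on the explored region and apply a maximum principle. ∎

*Remark 4.* Since $J_\gamma<I(u_\gamma)$, averaged TD is optimal to exponential order until it reaches its plateau.

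*Remark 5.* Beyond $r=I(u_\gamma)$ we have $\Gamma(r)<r$, so no learner keeps the rate $1/n$. If $\gamma\to1$ with $r/(1-\gamma)\ge4$ fixed, then
$$
T\,\Gamma(r)\sim4\sqrt{(1-\gamma)T\log n}-4(1-\gamma)T .
$$
In this range the logarithm of the optimal loss falls only like $\sqrt{\log n}$. It stops falling at $r=\log2$, where $\Gamma\sim\sqrt{8(1-\gamma)}$.

## 6 Plateaus in More General Environments

Drift can make the plateau much higher. Call a chain *$h$-lazy* if $P=h\,\mathrm{Id}+(1-h)Q$ for some kernel $Q$. The *lazy path* is the example on $\{0,\dots,T\}$, started at $0$, in which $Q$ sends $k$ to $\min(k+1,T)$. Put
$$
\beta=\frac{\gamma(1-h)}{1-\gamma h},\qquad x_*=\frac{1-h}{1-h+h\beta^2},\qquad J_{\gamma,h}=\mathrm{KL}(x_*\,\|\,1-h),
$$
where KL is the relative entropy between Bernoulli distributions.

**Proposition 6.1.** *Fix $\gamma,h\in(0,1)$. For every $T$, the lazy path maximizes $\mathcal F$ among all finite $h$-lazy chains and initial distributions. As $T\to\infty$, its plateau is*
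$$
\mathcal F=e^{-(J_{\gamma,h}+o(1))T}.
$$
*On any finite $h$-lazy chain, a learner that knows the chain and the rewards on $\{d>0\}$ can achieve $\mathcal L\le4(1-h+h\beta^2)^T$.*

The proof is in Appendix D.

*Remark 6.* Fix $a<J_{\gamma,h}$ and let $T$ be large. By Propositions 3.1 and 6.1, the form $\mathcal E$ is positive definite on every $h$-lazy chain with $\min_sd(s)\ge e^{-aT}$. No mixing assumption is needed.

*Remark 7.* As $\gamma\to1$, $J_{\gamma,h}\sim\frac{2h}{1-h}(1-\gamma)^2$. Write $H=1/(1-\gamma)$. With unlimited data, the episode length needed for worst-case loss $\varepsilon\to0$ is $\log(1/\varepsilon)$ times the following factor, shown to leading order in $H$.

| Environment | Semi-gradient methods | Best learner |
|---|---|---|
| Grid with $L\ge T$ | $H/4$ | $\sqrt{H/8}$ |
| Worst $\frac12$-lazy chain | $H^2/2$ | at most $H/2$ |

## 7 Discussion

Annealing and larger batches reduce the noise plateau described in [1]. In the worst case over tasks, they can reduce the loss exactly as far as $\mathcal F$. In large grid worlds, a convergence guarantee for all features holds above the episode length $2L/v_\gamma$ and fails below it.

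Our exponents are asymptotic in $T$ and leave subexponential factors undetermined. The unstable features lie on rarely visited states, so divergence is exponentially slow at bounded learning rates. These results do not contradict the simulations in [1], and they do not affect its stationary Gaussian model.

The lower bounds for TD concern one-step updates on fresh batches. They do not cover replay, or learning rates that depend on the current batch. The bound on $\mathcal R_n^{\rm all}$ has none of these restrictions, although the learner that attains it uses the transition law. It remains open how large the plateau is for typical, densely overlapping features.

# Appendix

## A Derivation of the Grid World Threshold

### A.1 Random Walk Estimates

The grid walk is the image of the free walk on $\mathbb Z^2$ under repeated reflection of each coordinate at $\pm(L+\frac12)$. Composing a function with this folding map preserves $\mathcal E(f)$, $\|f\|$ and $\|f\|_\infty$.

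Write a state $(s^1,s^2)$ in the coordinates $x=(s^1+s^2,\,s^1-s^2)$. The two coordinates have a common parity $\pi(x)\in\{0,1\}$. The free increments are uniform on $\{\pm1\}^2$, so the law of the free walk $X_t$ is
$$
p_t(x)=b_t(x_1)b_t(x_2),\qquad b_t(k)=2^{-t}\binom t{(t+k)/2}.
$$
For $|k|\le t$ with the parity of $t$, we use the standard bounds and identities
$$
(t+1)^{-1}e^{-tI(k/t)}\le b_t(k)\le e^{-tI(k/t)}, \tag{A.1}
$$
$$
b_{t-1}(k\mp1)=\Big(1\pm\frac kt\Big)b_t(k),\qquad b_{t-2}(k)=\frac{t^2-k^2}{t(t-1)}\,b_t(k). \tag{A.2}
$$

For $0<a<\log2$, let $\mathcal G_a=\{x:I(x_1/T)+I(x_2/T)\le a\}$. This set lies in $\{|x|_\infty\le vT\}$ for some $v<1$. Convexity gives $tI(k/t)\ge TI(k/T)$ for $t\le T$, so
$$
\Pr(X_t\notin\mathcal G_a)\le(T+1)^2e^{-aT}\qquad(t\le T). \tag{A.3}
$$

Associate with $x$ the parameters $\theta_i=\operatorname{artanh}(x_i/T)$ and $M=\cosh\theta_1\cosh\theta_2$. Since $1\pm\tanh\theta=e^{\pm\theta}/\cosh\theta$, iterating (A.2) gives
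$$
\frac{p_{t+j}(x+y)}{p_t(x)}=M^je^{-\theta\cdot y}(1+o(1)). \tag{A.4}
$$
This holds whenever the parities are admissible, uniformly for $|x|_\infty\le vT$ with $v<1$ and for bounded $T-t$, $j$ and $y$.

The sign of $\mathcal E$ is governed by
$$
G(\theta)=\frac{M^{1/2}+M^{-1/2}}2\,\cosh\frac{\theta_1}2\cosh\frac{\theta_2}2 .
$$
When $\theta_2=0$, we have $G^2=(1+M)^3/(8M)$. This increases for $M\ge1$, and $\gamma G=1$ exactly when $|\tanh\theta_1|=v_\gamma$.

**Lemma A.1.** *For $0<a<J_\gamma$, there is $c>0$, independent of $T$, such that $\gamma G\le1-3c$ on $\mathcal G_a$.*

*Proof.* For $\theta\ge0$, let $S(\theta)=I(\tanh\theta)$, so that $S'(\theta)=\theta\operatorname{sech}^2\theta$. Then
$$
\frac{d\log\cosh\theta}{dS}=\frac{\sinh2\theta}{2\theta},\qquad
\frac{d\log\cosh(\theta/2)}{dS}=\frac{\sinh\theta}{2\theta}\cdot\frac{\cosh^2\theta}{1+\cosh\theta}.
$$
Both derivatives increase. Both logarithms are therefore convex functions of $S$ that vanish at zero, and so they are superadditive.

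Choose $\theta_0$ with $S(\theta_0)=S(|\theta_1|)+S(|\theta_2|)\le a$. Superadditivity gives $G(\theta_1,\theta_2)\le G(\theta_0,0)$. The claim follows because $\tanh\theta_0\le I^{-1}(a)<v_\gamma$. ∎

### A.2 Upper Bound on the Plateau

**Lemma A.2.** *For $0<a<J_\gamma$, there is $c\in(0,1)$ such that, for all large $T$, every $L$ and every $f$,*
$$
\mathcal E(f)\ge c\|f\|^2-e^{-aT}\|f\|_\infty^2. \tag{A.5}
$$

*Proof.* By folding, it suffices to treat the free walk. Choose $a'\in(a,J_\gamma)$ and take $c$ from Lemma A.1 for $a'$. Since $G(0)=1$, we have $3c\le1-\gamma$.

First suppose that $f$ is supported in $\mathcal G_{a'}$. Put
$$
q_t=\mathbb Ef(X_t)^2,\qquad \ell_t=q_t-\gamma\,\mathbb Ef(X_t)f(X_{t+1}),
$$
so that $T\mathcal E(f)=\sum_{t<T}\ell_t$. Fix an integer $m\ge1/c$.

*Early times.* We have $\ell_t\ge(1-\gamma)q_t+\frac\gamma2(q_t-q_{t+1})$. Summing gives
$$
\sum_{t<T-2m}\ell_t\ge(1-\gamma)\sum_{t<T-2m}q_t-\tfrac12q_{T-2m}. \tag{A.6}
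$$

*Late times.* Let $t=T-2j$ with $1\le j\le m$. Consider an edge from a site $x$ with the parity of $t$ to a neighbor $x'=x+y$. Its cross term in $\ell_t+\ell_{t+1}$ is
$$
-\tfrac\gamma4\big(p_t(x)+p_{t+1}(x')\big)f(x)f(x').
$$
With $\varrho=p_{t+1}(x')/p_t(x)$, this is at least
$$
-\tfrac\gamma8\big(\varrho^{1/2}+\varrho^{-1/2}\big)\big(p_t(x)f(x)^2+p_{t+1}(x')f(x')^2\big).
$$
By (A.4), $\varrho=Me^{-\theta\cdot y}(1+o(1))$. At a site of either parity, the coefficients $\frac18(\varrho^{1/2}+\varrho^{-1/2})$ of its four edges therefore sum to $G(\theta)+o(1)$. For large $T$, Lemma A.1 gives
$$
\ell_t+\ell_{t+1}\ge2c\,(q_t+q_{t+1}). \tag{A.7}
$$

*Combining the bounds.* By (A.2), $p_{t-2}\le(t/(t-1))^2p_t$. Hence $q_{T-2m}\le2q_{T-2j}$ for $j\le m$ and large $T$, and
$$
c\sum_{j=1}^mq_{T-2j}\ge\tfrac12q_{T-2m}.
$$
Half of the sum of the right sides of (A.7) thus absorbs the negative term in (A.6). This proves $\mathcal E(f)\ge c\|f\|^2$.

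For general $f$, restrict it to $\mathcal G_{a'}$. By (A.3), this changes $\mathcal E(f)-c\|f\|^2$ by at most $4(T+1)^2e^{-a'T}\|f\|_\infty^2$, which gives (A.5). ∎

Lemma A.2 implies $\mathcal F\le e^{-aT}/c$ for every $a<J_\gamma$. This is the upper bound in Proposition 4.1(b).

Now suppose $2L\le(v_\gamma-\epsilon)T$. Every grid site has $|x_1|+|x_2|\le2L$. Choose $t\in\{T-1,T-2\}$ with its parity. Superadditivity of $I$ and (A.1) give
$$
d(x)\ge T^{-3}e^{-tI(2L/t)}\ge e^{-a_0T}
$$
for some $a_0<J_\gamma$ and all large $T$. Thus $\|f\|_\infty^2\le e^{a_0T}\|f\|^2$. Applying (A.5) with $a>a_0$ gives $\mathcal E(f)\ge\frac c2\|f\|^2$, the inequality in Proposition 4.1(a).

### A.3 Unstable Features

**Lemma A.3.** *Fix $v\in(0,1)$ and $\epsilon>0$, and suppose $2L\ge(v+\epsilon)T$. There is a neighborhood $\mathcal N$ of $(v,0)$ such that, for each fixed displacement $y$,*
$$
\frac{T\,d(x^0+y)}{p_T(x^0)}=\frac{M^{\pi(y)}e^{-\theta\cdot y}}{M^2-1}+o(1),
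$$
*uniformly over sites $x^0\in T\mathcal N$ with the parity of $T$. Here $\theta$ and $M$ are the parameters of $x^0$.*

*Proof.* For the free walk, sum (A.4) over the times $T-j$, where $j\ge1$ has parity $\pi(y)$. The resulting geometric series is the stated expression.

To justify the summation, take $\mathcal N$ small, so that $x=x^0+y$ has $x_1\ge vT/2$. Only times $t\ge vT/2$ contribute. At those times (A.2) gives $p_{t-2}(x)\le(1-v^2/4+o(1))p_t(x)$, so dominated convergence applies.

For small $\mathcal N$, the site $x$ is away from the walls, and every other preimage of $x$ under folding has sup norm at least $(v+\epsilon/2)T$. By (A.1), the total probability of these preimages is exponentially smaller than $p_T(x^0)$. ∎

For a fixed finitely supported profile $f$ centered at $x^0$, a positive multiple of $\mathcal E(f)$ therefore equals $\mathcal E_\theta(f)+o(1)$, where
$$
\mathcal E_\theta(f)=\sum_yM^{\pi(y)}e^{-\theta\cdot y}f(y)\,(f-\gamma Pf)(y).
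$$

**Lower bound in Proposition 4.1(b).** Take $v$ slightly above $v_\gamma$. Let $x^0/T\to(v,0)$ and $\theta=(\operatorname{artanh}v,0)$. Define
$$
f(y)=M^{-\pi(y)/2}e^{\theta\cdot y/2}\,\mathbf 1\{|y|_\infty\le\rho\}.
$$
An even interior site contributes $1-\gamma M^{-1/2}\cosh(\theta_1/2)$ to $\mathcal E_\theta(f)$. An odd interior site contributes $1-\gamma M^{1/2}\cosh(\theta_1/2)$. There are $\rho^2+O(\rho)$ sites of each kind, and $O(\rho)$ boundary sites with bounded contributions. Hence
$$
\mathcal E_\theta(f)=2\rho^2\big(1-\gamma G(\theta)\big)+O(\rho)<0
$$
for a sufficiently large fixed $\rho$.

Scale $f$ so that $\|f\|_\infty=1$. For large $T$ it is feasible in (3), and $\|f\|^2=e^{-(I(v)+o(1))T}$. Letting $v\downarrow v_\gamma$ completes the proof. ∎

**Proof of Proposition 4.1(c).** Choose $v$ and $f$ as above, with $I(v)<a$. For a small fixed $\tau>0$, take
$$
\psi=\tfrac12\big(f,\ \tau(f-\gamma Pf)\big),\qquad w_\star=(1,0).
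$$
Then $V=\psi_1$ and $R=\psi_2/\tau$. By Lemma A.3, the matrices $A$ and $\bar\Sigma$, divided by $p_T(x^0)/T$, converge to limits $A_0$ and $\Sigma_0$. The two features have different supports, so $\Sigma_0\succ0$.

At $\tau=0$, the matrix $A_0$ has a simple negative eigenvalue with left eigenvector $(1,0)$. For small fixed $\tau$ and large $T$, the matrix $A$ therefore has an eigenvalue $-\lambda<0$ with a unit left eigenvector $u$ satisfying $|u\cdot w_\star|\ge\frac12$. The mean error obeys
$$
|u\cdot\mathbb E(w_k-w_\star)|\ge\tfrac12\prod_{m<k}(1+\eta_m\lambda).
$$
Also $\mathcal L\ge\lambda_{\min}(\bar\Sigma)\,|\mathbb E(w_k-w_\star)|^2$, where $\lambda_{\min}(\bar\Sigma)=e^{-(I(v)+o(1))T}$. Both claims follow. ∎

**Proof of Proposition 4.2.** Take $v$ slightly above $u_\gamma$ and $\theta=(\operatorname{artanh}v,0)$, so that $\gamma\cosh(\theta_1/2)>1$. For $\varphi(y)=e^{-|y|^2/(2\sigma^2)}$,
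$$
\frac{P\varphi(y)}{\varphi(y)}=e^{-1/\sigma^2}\cosh\frac{y_1}{\sigma^2}\cosh\frac{y_2}{\sigma^2}.
$$
Under the probability weights proportional to $M^{\pi(y)}e^{-\theta\cdot y}\varphi(y)^2$, the variable $y/\sigma^2$ tends to $-\theta/2$ in probability as $\sigma\to\infty$. By Fatou's lemma, the weighted mean of $\gamma P\varphi/\varphi$ eventually exceeds one. Thus $\mathcal E_\theta(\varphi)<0$ for large $\sigma$.

The series converges absolutely. The inequality therefore survives truncation at a large radius $\rho$, and then small changes of $\theta$. By Lemma A.3, every cell centered in a small patch $T\mathcal N$, at a site with the parity of $T$, has a negative diagonal entry in $A$.

The patch contains order $T^2$ disjoint balls of radius $2\rho+2$ centered at such sites. Independently, each ball has a fixed positive probability of holding a cell at its center and no other cell center. With probability tending to one, some ball does. The row and column of that cell in $A$ vanish off the diagonal, so its diagonal entry is an eigenvalue. ∎

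## B Finite Sample Bound for Averaged TD

**Lemma B.1.** *Suppose that in the grid world $\mathcal E(f)\ge c\|f\|^2-\delta\|f\|_\infty^2$ for all $f$, where $c\in(0,1)$ and $\delta\ge0$. Run TD with $B=1$ and $\eta=c/(128T^2)$ for $k$ steps, where $k\delta\le1$. On every task, the average of $w_0,\dots,w_{k-1}$ has loss at most $CT^2/k$, where $C$ depends only on $c$.*

*Proof.* Write $e_j=w_j-w_\star$, so that
$$
e_{j+1}=Ze_j+\eta\zeta_j,\qquad Z=\mathrm{Id}-\eta A,
$$
where the $\zeta_j$ are martingale differences. All updates lie in the range of $\bar\Sigma$. At most $2T^2$ states have $d>0$, so this range has dimension at most $2T^2$.

The hypothesis gives $A+A^\top\succeq2c\bar\Sigma-2\delta\,\mathrm{Id}$. Since $|\psi-\gamma P\psi|\le2$, Cauchy–Schwarz gives $AA^\top\preceq4\bar\Sigma$. Hence
$$
ZZ^\top\preceq(1+2\eta\delta)\mathrm{Id}-\eta c\bar\Sigma. \tag{B.1}
$$
Each TD error has size at most $4+2|e_j|$, so
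$$
\mathbb E\zeta_j\zeta_j^\top\preceq(32+8\,\mathbb E|e_j|^2)\,\bar\Sigma. \tag{B.2}
$$

We claim that, for $j\le k$,
$$
\operatorname{Cov}(e_j)\preceq\frac{64\eta}c(1+2\eta\delta)^j\,\mathrm{Id},\qquad \mathbb E|e_j|^2\le4 .
$$
Both bounds hold at $j=0$. If they hold at $j$, then (B.2) is at most $64\bar\Sigma$, and (B.1) gives the covariance bound at $j+1$. Since $(1+2\eta\delta)^k\le2$, this covariance has trace at most $2T^2\cdot128\eta/c=2$. Also $|\mathbb Ee_{j+1}|^2\le2$ by (B.1). This completes the induction.

Let $\bar e$ and $\bar\zeta$ denote averages over $j<k$. Summing the recursion gives $A\bar e=(e_0-e_k)/(\eta k)+\bar\zeta$. Take the inner product with $\bar e$ and apply Young's inequality:
$$
\frac c2\,\bar e^\top\bar\Sigma\bar e\le\delta|\bar e|^2+\frac{|\bar e|\,|e_0-e_k|}{\eta k}+\frac1{2c}\,\bar\zeta^\top\bar\Sigma^\dagger\bar\zeta .
$$
The three terms have expectations at most $4/k$, $6/(\eta k)$ and $64T^2/(ck)$. ∎

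Taking $\delta=0$ completes Proposition 4.1(a). Taking $\delta=e^{-aT}$ and $k=\min(n,\lfloor e^{aT}\rfloor)$ gives, for every $0<a<J_\gamma$ and large $T$,
$$
\mathcal R_n^{\rm TD}\le C_aT^2\big(n^{-1}+e^{-aT}\big). \tag{B.3}
$$

## C Derivation of the Optimal Learning Curves

Here $L\ge T$, so episodes follow the free walk.

### C.1 Lower Bound for Every Learner

Choose $z\in(z(r),1)$ if $r<\log2$, and $z=1$ otherwise. Put $k=\lceil zT\rceil$ and
$$
f(x)=\min\{1,\ e^{\kappa(x_1-k)}\}.
$$
Consider the two tasks with feature $f$ and $w_\star=\pm1$. Since $\gamma\cosh\kappa=1$, every observed reward at a site with $x_1<k$ is zero.

By Chernoff's bound, the probability that some episode has $x_1\ge k$ at a time $t<T$ is at most $nTe^{-TI(z)}$. This tends to zero when $z<1$. When $z=1$, the probability is zero for every $n$. Outside this event the two tasks produce identical data. For any estimate,
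$$
\tfrac12\big(\|\hat V-f\|^2+\|\hat V+f\|^2\big)\ge\|f\|^2 .
$$
Hence $\mathcal R_n^{\rm all}\ge\frac12\|f\|^2$ for large $T$.

Keep only the contribution of time $T-1$ and one value $x_1=vT+O(1)$, where $v=\min(z,u_\gamma)$. By (A.1),
$$
\|f\|^2\ge\exp\big(-T[I(v)+2\kappa(z-v)+o(1)]\big).
$$
We have $I(u_\gamma)=2\kappa u_\gamma-\log\cosh2\kappa$, so $I(v)+2\kappa(z-v)$ tends to $\Gamma(r)$ as $z\to z(r)$. This proves the lower bound.

### C.2 Reduction to the Diagonal Direction

The next lemma shows that no other direction hides rewards more effectively. For $0\le a<\log2$ and $\lambda\ge0$, define
$$
\Phi(a,\lambda)=\max\big\{\theta I^{-1}(a)-\log\cosh\theta:\ \theta\ge0,\ \log\cosh(\theta/2)\le\lambda\big\}.
$$
Thus $\Gamma(a)=\Phi(a,\log(1/\gamma))$.

**Lemma C.1.** *For $\alpha\in[0,1]$, we have $\Phi(\alpha a,\alpha\lambda)\ge\alpha\Phi(a,\lambda)$.*

*Proof.* It suffices to show that $\Phi\ge a\,\partial_a\Phi+\lambda\,\partial_\lambda\Phi$ for $a,\lambda>0$, since then $\Phi(\alpha a,\alpha\lambda)/\alpha$ is nonincreasing in $\alpha$.

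Define $\phi,\theta>0$ by $I(\tanh\phi)=a$ and $\log\cosh(\theta/2)=\lambda$. If $\theta\ge\phi$, then $\Phi=a$ and equality holds. If $\theta<\phi$, then $\Phi=\theta\tanh\phi-\log\cosh\theta$, and
$$
\partial_a\Phi=\frac\theta\phi,\qquad \partial_\lambda\Phi=\frac{2(\tanh\phi-\tanh\theta)}{\tanh(\theta/2)}.
$$
The derivatives in the two regions agree at $\theta=\phi$.

Use $I(\tanh t)=t\tanh t-\log\cosh t\ge\frac12\tanh^2t$, together with $(\sinh t/t)^2\ge\sinh\theta/\theta$ for $t\ge\theta$. These give
$$
\Phi-a\,\partial_a\Phi=\theta\int_\theta^\phi\frac{I(\tanh t)}{t^2}\,dt\ge\frac{\sinh\theta}2\int_\theta^\phi\operatorname{sech}^2t\,dt .
$$
The last expression is at least $\lambda\,\partial_\lambda\Phi$, because $2\lambda\le\sinh^2(\theta/2)$. ∎

Now suppose that $\xi\in[-1,1]^2$ has $I(\xi_1)+I(\xi_2)\ge a$. Choose $\alpha_1,\alpha_2\ge0$ with sum one and $\alpha_ia\le I(\xi_i)$. Let $|\theta_i|$ attain $\Phi(\alpha_ia,\alpha_i\log(1/\gamma))$, and give $\theta_i$ the sign of $\xi_i$. Lemma C.1 yields
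$$
\gamma\cosh\frac{\theta_1}2\cosh\frac{\theta_2}2\le1,\qquad
\theta\cdot\xi-\log(\cosh\theta_1\cosh\theta_2)\ge\Gamma(a). \tag{C.1}
$$

### C.3 A Matching Learner

The learner outputs any $\hat V$ with $\|\hat V\|_\infty\le1$ that satisfies the Bellman equation at every state whose reward it has observed. The true value function is one such function. Put $g=\hat V-V$, so that $|g|\le2$.

Fix $0<a<\min(r,\log2)$. By (A.1), one episode visits any given site of $\mathcal G_a$ before time $T$ with probability at least $e^{-(a+o(1))T}$. All rewards on $\mathcal G_a$ are therefore observed, except on an event of probability $\exp(-e^{\Omega(T)})$. Outside that event, $g=\gamma Pg$ on $\mathcal G_a$.

The outer boundary $\partial\mathcal G_a$ has $O(T^2)$ sites. For each such site $z$, choose $\theta(z)$ as in (C.1) with $\xi=z/T$. Define
$$
U(x)=2\sum_{z\in\partial\mathcal G_a}e^{\theta(z)\cdot(x-z)/2}.
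$$
Then $U\ge2$ on the boundary, and $U\ge\gamma PU$ on $\mathcal G_a$. It follows that $|g|-U\le\gamma P(|g|-U)$ on $\mathcal G_a$. This rules out a positive maximum, so $|g|\le U$ there.

For $t\le T$, we have $\mathbb Ee^{\theta\cdot X_t}\le(\cosh\theta_1\cosh\theta_2)^T$. By (C.1), each exponential in $U$ has squared norm at most $e^{-T\Gamma(a)}$. Using (A.3) outside $\mathcal G_a$,
$$
\|g\|^2\le O(T^4)\,e^{-T\Gamma(a)}+4(T+1)^2e^{-aT}.
$$
Since $\Gamma(a)\le a$, letting $a\uparrow\min(r,\log2)$ proves the limit for $\mathcal R_n^{\rm all}$.

Finally, $\mathcal R_n^{\rm TD}\ge\max(\mathcal F,\mathcal R_n^{\rm all})$ by Proposition 3.1. Combining this with Proposition 4.1(b), the inequality $\Gamma(r)\le r$ and (B.3) proves the limit for $\mathcal R_n^{\rm TD}$. ∎

## D Lazy Chains

**The path is extremal.** Write $s_t=Y_{K_t}$, where $Y$ is the chain with kernel $Q$ and $K_t\sim\mathrm{Bin}(t,1-h)$ is an independent count of moves. Put
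$$
D_k=\sum_{t<T}\Pr(K_t=k)=\frac{\Pr(K_T>k)}{1-h},\qquad m_k=\big(\mathbb Ef(Y_k)^2\big)^{1/2}.
$$
We have $\mathrm{Id}-\gamma P=(1-\gamma h)(\mathrm{Id}-\beta Q)$. Cauchy–Schwarz therefore gives
$$
T\|f\|^2=\sum_kD_km_k^2,\qquad
\frac{T\mathcal E(f)}{1-\gamma h}\ge W(m):=\sum_kD_k\big(m_k^2-\beta m_km_{k+1}\big).
$$
Equality holds for the function $m$ on the lazy path. Every feasible $f$ in (3) thus gives a feasible function on the path with the same norm.

**The exponent.** Binomial tails are log-concave, so $D_{k+1}/D_k$ is nonincreasing. If $k/T\to x\in(1-h,1)$, the ratios of consecutive binomial probabilities and Stirling's formula give
$$
\frac{D_{k+1}}{D_k}\to\varrho(x)=\frac{(1-h)(1-x)}{hx},\qquad D_k=e^{-(\mathrm{KL}(x\|1-h)+o(1))T}.
$$
Note that $\varrho(x_*)=\beta^2$. Set $k_0=\lfloor xT\rfloor$.

Suppose $x<x_*$. For some $c>0$ and all large $T$, we have $\beta\sqrt{D_k/D_{k+1}}\le1-c$ whenever $k\le k_0$. For those $k$,
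$$
\beta D_km_km_{k+1}\le\tfrac{1-c}2\big(D_km_k^2+D_{k+1}m_{k+1}^2\big).
$$
If $\|m\|_\infty\le1$, each remaining cross term is at most $D_{k_0}$. Hence $W(m)\ge c\sum_kD_km_k^2-TD_{k_0}$, which gives $\mathcal F\le D_{k_0}/c$.

Suppose instead that $x>x_*$. Take $m_k=\sqrt{D_{k_0+\rho}/D_k}$ for $k_0\le k\le k_0+\rho$, and $m_k=0$ otherwise. Then
$$
W(m)=D_{k_0+\rho}\Big(\rho+1-\frac{\rho\beta}{\sqrt{\varrho(x)}}+o(1)\Big)<0
$$
for a large fixed $\rho$. Hence $\mathcal F\ge D_{k_0+\rho}/T$. Letting $x\to x_*$ from both sides proves the exponent.

**The comparison learner.** Choose $\hat V$ with $\|\hat V\|_\infty\le1$ that satisfies the Bellman equations on $\{d>0\}$. Its error obeys $g=\beta Qg$ at every state reachable in at most $T-1$ moves. Iterating gives $|g(Y_k)|\le2\beta^{T-k}$ almost surely. Since $K_t\le K_T$,
$$
\|g\|^2\le4\,\mathbb E\beta^{2(T-K_T)}=4(1-h+h\beta^2)^T. \qquad ∎
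$$
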